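# How Many Rules Does Min Inference Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian fuzzy systems are universal approximators under both product inference and min inference. We show that the two differ sharply in the number of rules they need. Consider $C^\infty$ controls of $n\ge3$ inputs on a box, with at least one first partial derivative that never vanishes. For min inference with center-average defuzzification and arbitrary real consequents, the worst-case number of rules for accuracy $\varepsilon$ is
$$\varepsilon^{-\frac{n-2}{n-1}+o(1)}.$$
Gaussians attain this exponent, and no convex membership functions improve it. The lower bound holds for an explicit polynomial that product inference approximates arbitrarily well with $n+1$ rules. Without the condition on a partial derivative, $\varepsilon^{-(n-1)/n+o(1)}$ Gaussian min rules suffice. For $n\ge4$, we also prove power lower bounds for generic smooth controls, including one for Mamdani's max–min controller.

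## 1. INTRODUCTION

Wang [W92] proved that fuzzy systems with Gaussian membership functions and product inference approximate every continuous control. Kosko [K92] did the same for additive systems. Nguyen and Kreinovich [NK93] stated Wang's result for min inference and, for compactly supported membership functions, proved universality for general &- and ∨-operations. They concluded that universality cannot decide between methodologies.

In the present paper we compare the two standard &-operations by the number of rules they require. The rules have the form

> if $x_1$ is $A^j_1$ and … and $x_n$ is $A^j_n$, then $u$ is $B^j$.

Uniform error bounds for min inference were studied by Zeng and Singh [ZS96]. Grid estimates of first or second order in the mesh lead to $\varepsilon^{-n}$ or $\varepsilon^{-n/2}$ rules. Moser [M99] showed that Sugeno controllers with a bounded number of rules are nowhere dense. Experimental comparisons of fuzzy operations can be found in [CHP97]. We know of no earlier determination of the best possible order for min inference with freely chosen rules.

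We prove that, for every $n\ge3$, a smooth control needs only $o(1/\varepsilon)$ min rules. On the other hand, min inference has a limiting order that neither smoothness nor tuning of convex membership functions can overcome. Product inference with Gaussians has no such limit.

Several ingredients are classical. The concentration of the mixed derivative of min on a curve is familiar from copula theory [MST92]. Testing a model by alternating sums goes back at least to the parity argument of [MP69]. We also use averaging over lattice rules [SJ94], the WKB method, and the recovery of polynomials from nearly coinciding units [Mh96].

Section 2 contains the definitions and statements, and Section 3 the proofs.

## 2. DEFINITIONS AND MAIN RESULTS

Throughout, $n\ge3$, $0<\varepsilon<1$, and $Q\subset\mathbb R^n$ is a compact box with nonempty interior. A control $g$ is *smooth* if it is $C^\infty$ near $Q$. We write $g_i,g_{ij}$ for its partial derivatives.

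A membership function $\mu:\mathbb R\to[0,1]$ is *convex* if $\mu(b)\ge\min(\mu(a),\mu(c))$ whenever $a\le b\le c$. We require neither continuity nor normality. A *Gaussian* is a function $\exp(-a(x-c)^2)$ with $a>0$.

A *min system* with $K$ rules is a function
$$f(x)=\frac{\sum_{j=1}^K u_jw_j(x)}{\sum_{j=1}^K w_j(x)},\qquad w_j(x)=\min_i\mu_{j,i}(x_i),\qquad u_j\in\mathbb R,$$
whose denominator is positive on $Q$. We call $w_j$ a *firing strength*.

The least number of rules for which $\sup_Q|f-g|\le\varepsilon$ is possible is denoted by

- $K_{\rm Gauss}(g,\varepsilon)$, if the $\mu_{j,i}$ are Gaussians (the class in Theorem 1 of [NK93]);
- $K_{\rm conv}(g,\varepsilon)$, if they are arbitrary convex membership functions;
- $K_{\rm prod}(g,\varepsilon)$, if they are Gaussians and min is replaced by the product.

Clearly $K_{\rm conv}\le K_{\rm Gauss}$. Positive rule weights can be absorbed into convex membership functions, so allowing them does not change $K_{\rm conv}$.

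**THEOREM 1.** *Let $g$ be smooth and $\eta>0$. There is a constant $C=C(g,Q,\eta)$ such that:*

*(a) $K_{\rm Gauss}(g,\varepsilon)\le C\varepsilon^{-\frac{n-1}{n}-\eta}$;*

*(b) if some $g_i$ has no zero on $Q$, then $K_{\rm Gauss}(g,\varepsilon)\le C\varepsilon^{-\frac{n-2}{n-1}-\eta}$.*

**THEOREM 2.** *Let $Q=[-1,1]^n$ and*
$$g^*(x)=n^{n-1}x_1+(x_1+\dots+x_n)^{n-1}.$$
*Then, for some $c_n>0$ and all $\varepsilon$,*
$$K_{\rm conv}(g^*,\varepsilon)\ge c_n\,\varepsilon^{-\frac{n-2}{n-1}},\qquad K_{\rm prod}(g^*,\varepsilon)\le n+1.$$

Since $\partial g^*/\partial x_1>0$ on $Q$, the two theorems match.

**COROLLARY.** *Over smooth controls with a nowhere vanishing first partial derivative, the largest value of*
$$\limsup_{\varepsilon\to0}\frac{\log K(g,\varepsilon)}{\log(1/\varepsilon)}$$
*is exactly $\frac{n-2}{n-1}$, both for $K=K_{\rm Gauss}$ and for $K=K_{\rm conv}$.*

In contrast, $K_{\rm prod}(g,\varepsilon)=O(\varepsilon^{-\eta})$ for every smooth $g$ and every $\eta>0$. This is known in substance [Mh96], and we recall the argument in the proof of Theorem 2. The next theorem shows that a gap between min and product is typical.

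It also covers *Mamdani systems*, whose output is the centroid of
$$\mu_C(u)=\max_j\min(w_j(x),\mu_j(u)).$$
Here the $\mu_{j,i}$ are convex, the $\mu_j$ are any measurable membership functions with $\int(1+|u|)\mu_j\,du<\infty$, and $\int\mu_C\,du>0$ for all $x\in Q$. The corresponding number of rules is $K_{\rm Mam}(g,\varepsilon)$.

**THEOREM 3.** *Let $n\ge4$ and let $g$ be smooth. Suppose that at some interior point of $Q$,*
$$g_1g_2g_3g_4\ne0,\qquad \frac{g_{12}}{g_1g_2}+\frac{g_{34}}{g_3g_4}\ne\frac{g_{13}}{g_1g_3}+\frac{g_{24}}{g_2g_4}.\tag{1}$$
*Then, for some $c=c(g,Q)>0$,*
$$K_{\rm conv}(g,\varepsilon)\ge c\,\varepsilon^{-1/2},\qquad K_{\rm Mam}(g,\varepsilon)\ge c\,\varepsilon^{-1/4}.$$

The controls satisfying this hypothesis are open and dense among smooth controls in the $C^2$ topology.

*Remark.* The proof of Theorem 1 in [NK93] uses $(\min a_i)(\min b_i)=\min a_ib_i$, which fails for $a=(1,\frac12)$, $b=(\frac12,1)$. The density statement itself is true. We do not use it, and Theorem 1(a) implies it for $n\ge3$.

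## 3. PROOFS

### Theorem 1

Write $\partial=\partial_1\cdots\partial_n$. We construct a continuum of rules and replace integrals over their centers by lattice sums. The largest discretization error comes from the lines on which all $n$ arguments of a min are equal. For (b), we cancel this error between numerator and denominator. This requires a positive denominator that nearly solves $\partial(gD)=g\,\partial D$.

**Step 1. Notation.** Permute the variables and change each one affinely. We may then assume that $Q$ lies in the interior of $Q'=[-3,-2]^n$, that $g\in C_c^\infty(\mathbb R^n)$, and, in case (b), that $g_1\neq0$ on $Q'$. Put
$$\bar x=\frac{x_3+\dots+x_n}{n-2},\qquad x^*=x-2\bar x\,(0,0,1,\dots,1).$$
The map $x\mapsto x^*$ is a linear involution, and $x_i^*\ge1$ for $x\in Q'$ and $i\ge3$.

Let $\lambda$ be large, $h=\lambda^{-1/2}$, and $\omega(x)=e^{\lambda\bar x}$. We use three terms.

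- A smooth function depending on $\lambda$ is *tame* if it and each of its derivatives are uniformly $O(\lambda^C)$, where $C$ may depend on the derivative.
- A quantity is *negligible* if it is uniformly $O(\lambda^{-J})$ for every $J$.
- An *amplitude* is a tame function $b(c,t)$ on $\mathbb R^n\times\mathbb R$, supported in a fixed compact set on which $c_3,\dots,c_n>0$.

Let $\sigma=(\pm1,\pm1,1,\dots,1)$ and $v=v_\sigma=(h\sigma_1,h\sigma_2,1,\dots,1)$. For $\{3,\dots,n\}\subseteq S\subseteq[n]=\{1,\dots,n\}$, define
$$M_{\sigma,S}(x,c)=\max_{i\in S}\frac{c_i-x_i}{v_i},\qquad E(c,t)=e^{-\lambda t^2/(4\bar c)},$$
$$U_{\sigma,S}[b](x,c)=\int_{t\ge M_{\sigma,S}(x,c)}E(c,t)\,b(c,t)\,dt.$$

With $z=c-tv$ we have $\bar z=\bar c-t$, and hence
$$E(c,t)=\omega(z)\exp\Big(-\frac{\lambda(t+2\bar z)^2}{4\bar c}\Big).\tag{2}$$
The condition $t\ge M_{\sigma,S}$ says that $z$ lies in
$$\Omega(x)=\{z:\ \sigma_iz_i\le\sigma_ix_i\text{ for }i\in S\}.$$
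On this set $\omega(z)\le\omega(x)$.

Write $\operatorname{Int}F=\int F\,dc$. Then
$$\operatorname{Int}U_{\sigma,S}[b](x)=\int_{\Omega(x)}\rho(z)\,dz,\qquad \rho(z)=\int(Eb)(z+tv,t)\,dt.\tag{3}$$
By (2), $\rho/\omega$ is tame. Therefore $\omega^{-1}\operatorname{Int}U_{\sigma,S}[b]$ is tame on $Q'$.

**Step 2. The lattice.** Fix exponents
$$\frac{n-2}{n-1}<p_1<\frac{n-1}{n}<p_0<1.$$

**LEMMA 1.** *For every $K\ge\lambda$ there is a lattice $\Lambda$ with $O(K)$ points in each fixed compact set and with the following property. Put $\operatorname{Sum}F=K^{-1}\sum_{c\in\Lambda}F(c)$. For every amplitude $b$, uniformly in $x\in Q$,*
$$(\operatorname{Sum}-\operatorname{Int})\,U_{\sigma,S}[b](x)=O\big(\lambda^CK^{-1/p_0}\omega(x)\big).$$
*One may replace $p_0$ by $p_1$ if $S\ne[n]$, or if $b$ is replaced by $b(c,t)\,(g(c-tv)-g(x))$.*

*Proof.* Let $\langle s\rangle=1+|s|$ and
$$W_0(\xi)=\sum_\sigma\langle\xi\cdot v_\sigma\rangle^{-2}\prod_j\langle\xi_j\rangle^{-1},\qquad W_1(\xi)=W_0(\xi)\sum_i\langle\xi_i\rangle^{-1}.$$
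The Fourier transform of $U_{\sigma,S}[b]$ in $c$ is
$$\int_{\Omega(x)}\int_{\mathbb R}(Eb)(z+tv,t)\,e^{-2\pi i(\xi\cdot z+t\,\xi\cdot v)}\,dt\,dz.$$
The domain is a product of lines and half-lines. On it, every derivative of $(Eb)(z+tv,t)$ is $O(\lambda^C\omega(x))$. Integrate by parts twice in $t$ and once in each $z_i$, skipping any variable whose frequency has modulus at most 1. This bounds the transform by $O(\lambda^C\omega(x)W_0(\xi))$.

If $i\notin S$, there is no boundary in $z_i$, so a second integration by parts gives $W_1$ in place of $W_0$. If $S=[n]$ and the factor $g(z)-g(x)$ is present, write it as $\sum_i(z_i-x_i)\gamma_i(x,z)$ with smooth $\gamma_i$. In the $i$-th summand the first boundary term in $z_i$ vanishes, and a second integration again gives $W_1$.

Next, we claim that $\int W_k^{p_k}=O(\lambda)$ for $k=0,1$. Since $p_k<1$, we may treat the summands separately. Substituting $y_j=v_j\xi_j$ bounds each integral by $\lambda$ times the value at 0 of a convolution of $n+1$ functions.

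- For $k=0$, these are one copy of $\langle s\rangle^{-2p_0}\in L^1$ and $n$ copies of $\langle s\rangle^{-p_0}\in L^{n/(n-1)}$.
- For $k=1$, they are two copies of $\langle s\rangle^{-2p_1}\in L^1$ and $n-1$ copies of $\langle s\rangle^{-p_1}\in L^{(n-1)/(n-2)}$.

Both convolutions are bounded, by Young's inequality. This proves the claim.

Siegel's theorem [S45] states that, for integrable $F\ge0$ on $\mathbb R^n$, the mean of $\sum_{\xi\ne0}F(\xi)$ over lattices of covolume $K$ is $K^{-1}\int F$. Apply it to $F=W_0^{p_0}+W_1^{p_1}$. We obtain a lattice $\Lambda^*$ such that
$$\sum_{\xi\in\Lambda^*\setminus0}W_k\le\Big(\sum_{\xi\in\Lambda^*\setminus0}W_k^{p_k}\Big)^{1/p_k}=O\big((\lambda/K)^{1/p_k}\big),\qquad k=0,1.$$

Let $\Lambda$ be its dual. The function $U_{\sigma,S}[b](x,\cdot)$ is continuous and compactly supported, and its transform is summable over $\Lambda^*$. Poisson summation therefore applies and gives the error bounds. Applied to a fixed nonnegative smooth bump function, it also gives the bound on the number of points. ∎

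**Step 3. The denominator.** Choose $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$, supported where $c_3,\dots,c_n>0$ and equal to 1 near $(Q')^*$. Let $\beta(h,c)$ be a smooth function on $[0,1]\times\mathbb R^n$, to be chosen in Step 4. For $c\in\operatorname{supp}\chi$, put
$$\alpha=\frac{\lambda+\beta(h,c)}{4\bar c},\qquad w_c(x)=e^{-\alpha M^2},$$
$$M=\max\Big(\frac{|c_1-x_1|}h,\frac{|c_2-x_2|}h,c_3-x_3,\dots,c_n-x_n\Big).$$
For large $\lambda$, $w_c$ is a Gaussian firing strength on $Q'$, because $c_i>x_i$ for $i\ge3$. Our denominator is
$$D=K^{-1}\sum_{c\in\Lambda\cap\operatorname{supp}\chi}w_c.$$

Choose $T>6$ with $T^2\ge16\bar c$ on $\operatorname{supp}\chi$. Choose $\kappa\in C_c^\infty(\mathbb R)$ with $0\le\kappa\le1$ and $\kappa=1$ on $[0,T]$. Define
$$b_0=2\alpha t\,\chi(c)\kappa(t)\,e^{-\beta t^2/(4\bar c)},\qquad V(x,c)=\int_{t\ge M}Eb_0\,dt,\qquad D^0=\operatorname{Int}V.$$
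Then $b_0$ is an amplitude, and $V=\chi w_c+O(e^{-4\lambda})$.

For $t\ge0$ we have $1_{|s|\le t}=(1_{s\le t}-\frac12)+(1_{-s\le t}-\frac12)$. Applying this in the first two coordinates gives
$$V=\sum_{\sigma,S}\big(-\tfrac12\big)^{n-|S|}\,U_{\sigma,S}[b_0]\qquad(x\in Q').\tag{4}$$

We claim that
$$(D-\operatorname{Sum}V)/\omega\ \text{ is negligible on }Q.\tag{5}$$
Indeed,
$$\frac{M^2}{4\bar c}+\bar x=\frac{(M-2\bar c)^2}{4\bar c}+\frac1{n-2}\sum_{i\ge3}\big(M-(c_i-x_i)\big),$$
and all terms on the right are nonnegative. If their sum is at most $r\le1$, then $|c-x^*|=O(\sqrt r+h)$. Hence, for large $\lambda$, the sum is at least a fixed $r>0$ wherever $\chi(c)\ne1$. For such $c$ we get $w_c=O(e^{-r\lambda}\omega)$. Since also $\omega\ge e^{-3\lambda}$ on $Q'$, (5) follows.

**Step 4. The choice of widths.**

**LEMMA 2.** *For every $\beta$, $D^0\asymp h^{2n-3}\omega$ on $Q'$ as $h\to0$. In case (b), $\beta$ can be chosen so that $\omega^{-1}\big(\partial(gD^0)-g\,\partial D^0\big)$ is negligible on $Q'$.*

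*Proof.* In $D^0=\iint_{t\ge M}Eb_0\,dt\,dc$, substitute
$$c_i=x_i+ht\,y_i\quad(i=1,2),\qquad c_i=x_i+t-h^2y_i\quad(i\ge3),$$
$$t=-2(\bar x-h^2\bar y)+h\tau.$$
The new variables range over $y\in[-1,1]^2\times[0,\infty)^{n-2}$ and $\tau\in\mathbb R$. The Jacobian is $t^2h^{2n-1}$, and $t>0$ wherever $\chi(c)\neq0$. By (2), $D^0=h^{2n-3}\omega A$, where
$$A(h,x)=\iint\chi(c)\kappa(t)(1+h^2\beta)\,\frac{t^3}{2\bar c}\,\exp\Big(-\bar y-\frac{\tau^2+\beta t^2}{4\bar c}\Big)\,dy\,d\tau.$$

Every derivative of the integrand in $(h,x)$ is bounded by a polynomial in $(y,\tau)$ times $e^{-\bar y-\tau^2/C}$. Thus $A$ is smooth up to $h=0$. At $h=0$ we have $c=x^*$, $t=-2\bar x$ and $\bar c=-\bar x$, so
$$A(0,x)=H(x)\,e^{\bar x\beta(0,x^*)},$$
where $H$ is smooth, positive and independent of $\beta$. This proves the first assertion.

Let $\sum\beta_jh^j$ and $\sum A_jh^j$ be the Taylor series in $h$. For $j\ge1$, the integral shows that
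$$A_j(x)=A_0(x)\,\bar x\,\beta_j(x^*)+(\text{a smooth function determined by }\beta_0,\dots,\beta_{j-1}).$$
Since $\bar x\ne0$ on $Q'$, we can prescribe arbitrary smooth $A_0>0,A_1,A_2,\dots$ on $Q'$ by choosing the $\beta_j$ successively. Borel's lemma supplies a smooth $\beta$ with these Taylor coefficients.

Conjugation by $\omega$ turns $\partial$ into $\partial_1\partial_2\prod_{i\ge3}(\partial_i+\frac\lambda{n-2})$. Hence
$$\omega^{-1}\big(\partial(g\omega A)-g\,\partial(\omega A)\big)=\Big(\frac{\lambda}{n-2}\Big)^{n-2}\sum_{k=0}^{n-2}h^{2k}L_kA,$$
where the differential operators $L_k$ do not depend on $h$, and
$$L_0=g_1\partial_2+g_2\partial_1+g_{12}.$$
It therefore suffices to solve
$$L_0A_j=-\sum_{k\ge1}L_kA_{j-2k}\qquad(j\ge0)$$
on $Q'$, with $A_0>0$ and with terms of negative index taken to be zero.

Divide each equation by $g_1$, and extend its coefficients and right side to $C_c^\infty(\mathbb R^n)$. Each characteristic of the resulting transport equation crosses $x_2=0$ exactly once. Integration along characteristics gives a smooth solution. For $j=0$ the equation is homogeneous, and the initial value 1 gives a positive solution. ∎

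In case (b), fix this $\beta$ and put $p=p_1$. In case (a), take $\beta=0$ and $p=p_0$.

**Step 5. The numerator.** Let
$$N_1=\sum_\sigma\operatorname{Sum}U_{\sigma,[n]}\big[b_0(c,t)\,g(c-tv_\sigma)\big].$$
Define $N_1^0$ in the same way with Int in place of Sum, and put $G=gD^0-N_1^0$.

By (4), each term of $N_1-g\operatorname{Sum}V$ either has $S\ne[n]$ or contains the factor $g(c-tv)-g(x)$. Lemma 1 therefore gives
$$N_1-g\operatorname{Sum}V=-G+O(\lambda^CK^{-1/p_1}\omega)\quad\text{on }Q.\tag{6}$$

The function $G/\omega$ is tame on $Q'$. Let $\rho_\sigma$ be the density (3) associated with $b_0$. Terms with $S\ne[n]$ are annihilated by $\partial$, so
$$\partial D^0=\sum_\sigma\sigma_1\sigma_2\rho_\sigma,\qquad \partial N_1^0=\sum_\sigma\sigma_1\sigma_2\,g\rho_\sigma=g\,\partial D^0.$$
By Lemma 2, $\partial G/\omega$ is negligible in case (b).

It remains to approximate $G$. Choose smooth cutoffs $\zeta_i$, compactly supported in $(-3,-2)$ and equal to 1 near the $i$-th side of $Q$. Let $\zeta_i^-$ be the part of $\zeta_i'$ supported to the left of that side. For $x\in Q$, expand $G(x)=\int_{z\le x}\partial\big(G\prod\zeta_i\big)\,dz$ by the product rule:
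$$G(x)=\sum_{S\subseteq[n]}\int_{z_i\le x_i\ (i\in S)}R_S(z)\,dz,\qquad R_S=\Big(\prod_{i\in S}\partial_i\Big)G\cdot\prod_{i\in S}\zeta_i\prod_{i\notin S}\zeta_i^-.$$
Each $R_S/\omega$ is tame.

Suppose that $S$ omits an index $i\ge3$. On the support of the integrand we then have $z\le x$, and $x_i-z_i$ is bounded away from zero. The term is thus a negligible multiple of $\omega(x)$, and we discard it. In case (b), the term $S=[n]$ is also a negligible multiple of $\omega(x)$, and we discard it too.

For the remaining sets $S$, take $\sigma=(1,\dots,1)$. Choose $\vartheta\in C_c^\infty(-1,1)$ with integral 1, and put
$$b_S(c,t)=\frac{R_S(z)}{E(c,t)}\cdot\frac1h\,\vartheta\Big(\frac{t+2\bar z}{h}\Big),\qquad z=c-tv.$$
On its support, $c=z^*+O(h)$ and the argument of the exponential in (2) is bounded. Hence $b_S$ is an amplitude. By (3), the $S$-th term of $G$ equals $\operatorname{Int}U_{\sigma,S}[b_S]$.

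Set $N=N_1+\sum_S\operatorname{Sum}U_{\sigma,S}[b_S]$. By (5), (6) and Lemma 1, on $Q$,
$$\frac{N-gD}{\omega}=O(\lambda^CK^{-1/p})+\text{negligible},\qquad \frac{D-D^0}{\omega}=O(\lambda^CK^{-1/p_0})+\text{negligible}.\tag{7}$$

**Step 6. Realization by Gaussian rules.** The numerator $N$ is $K^{-1}$ times a sum of $O(K)$ functions $U_{\sigma,S}[b](\cdot,c)$. Each has the form $e^{-\lambda s^2/(4\bar c)}\psi(s)$, where $s=M_{\sigma,S}(x,c)\in[0,C/h]$ and
$$\psi(s)=\int_0^\infty e^{-\lambda(2sr+r^2)/(4\bar c)}\,b(c,s+r)\,dr.$$
The function $\psi$ is tame on this interval, uniformly in $c$. By (2), the factor $e^{-\lambda s^2/(4\bar c)}$ is at most $\omega(x)$.

For each fixed $k$, Jackson's theorem approximates $\psi$ by a polynomial of degree $d$ with error $O(\lambda^{C_k}d^{-k})$. Since $\lambda s^2/(4\bar c)=O(\lambda^2)$, the Taylor polynomial of the exponential of degree $\lceil\lambda^3\rceil$ has error $O(e^{-4\lambda})$. We may therefore replace each function by a polynomial $P(s)$ of degree $d'=d+O(\lambda^3)$. This changes $N/\omega$ by $O(\lambda^{C_k}d^{-k})$ plus a negligible quantity. Call the result $\tilde N$.

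We show that $\tilde N/D$ is a uniform limit of Gaussian min systems with $O(Kd')$ rules. Give the rules $w_c$ the consequent 0.

Fix $r>0$ and one of the functions $s=\max_{i\in S}s_i$, where $s_i=(c_i-x_i)/v_i$. For large $Z$, the function $\exp(-(Z+rs/Z)^2)$ is a Gaussian firing strength on $Q$: use $\exp(-(Z+rs_i/Z)^2)$ for $i\in S$, and $\exp(-x_i^2)$ otherwise. Give this rule the consequent $ue^{Z^2}$. As $Z\to\infty$, it contributes $ue^{-2rs}$ to the numerator and 0 to the denominator, uniformly on $Q$.

With the $d'+1$ values $r,2r,\dots,(d'+1)r$, we can thus produce
$$e^{-2rs}P\Big(\frac{1-e^{-2rs}}{2r}\Big),$$
which tends to $P(s)$ as $r\to0$. This proves the assertion about $\tilde N/D$.

Finally, fix a small $\eta'>0$. Take $d=\lceil K^{\eta'}\rceil$ and $k\ge2/\eta'$, so that $d^{-k}\le K^{-2}\le K^{-1/p}$. Then take $\lambda=K^\delta$ with $\delta>0$ sufficiently small. The exponents $C$ and $C_k$ do not depend on $\delta$, and negligible quantities are now $O(K^{-J})$ for every $J$.

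By (7) and Lemma 2, $D\asymp h^{2n-3}\omega$ on $Q$. We obtain error $O(K^{-1/p+\eta'})$ with $O(K^{1+\eta'})$ rules. Since $\eta'$ is arbitrary and $p$ may be arbitrarily close to its lower limit, both parts follow. Q.E.D.

### Theorem 2

Consider a grid in $m$ variables with $q$ edges along each axis. A *cell* is a product of $m$ edges. The mixed difference $\Delta F$ on a cell is the alternating sum of $F$ over its $2^m$ vertices.

Let $\mu_1,\dots,\mu_m$ be convex membership functions. To an edge $[a,a']$ on the $i$-th axis, attach the half-open interval
$$\big[\min(\mu_i(a),\mu_i(a')),\ \max(\mu_i(a),\mu_i(a'))\big).$$
It consists of the levels $t$ at which $1_{\mu_i>t}$ differs at the two ends. Call a cell *bad* if its $m$ intervals have a common point.

**LEMMA 3.** *There are at most $2^mmq$ bad cells.*

*Proof.* Split each axis at a grid point where $\mu_i$ is largest. On either part $\mu_i$ is monotone along the grid, so the attached intervals are disjoint. Fix one of the $2^m$ choices of parts. Distinct bad cells then have disjoint intersections. Each intersection contains its left endpoint, which is one of at most $mq$ numbers. ∎

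A firing strength satisfies
$$w_j(x)=\int_0^1\prod_i1_{\mu_{j,i}(x_i)>t}\,dt.\tag{8}$$
Hence $\Delta w_j=0$ on every cell that is not bad for the $j$-th rule. This holds *whatever values are given to the remaining $n-m$ variables*.

Write $\ell(k)$ for the sum of the coordinates of $k$.

**LEMMA 4.** *For $1\le d\le m$ there is an integer $\nu$ with the following property. Let $B\subset\mathbb Z^d$ be a finite box with all sides at least $\nu$, let $s\in\mathbb R$, and let $D:B\to\mathbb R$. If*
$$\Delta D=0,\qquad \Delta\big((s+\ell)^mD\big)=0$$
*on every cell of $B$, then $D=0$.*

*Proof.* We use induction on $d$. For $d=1$, both $D$ and $(s+k)^mD$ are constant, so $\nu=2$ works.

For $d\ge2$, let $\mathcal R=\mathbb C[s,a_2^{\pm1},\dots,a_d^{\pm1}]$ and write
$$(T-1)\prod_{i=2}^d(a_iT-1)=\sum_{k=0}^db_kT^k.$$
Consider the $\mathcal R$-module with generators $X_0,X_1,\dots$ and relations
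$$\sum_kb_kX_{t+k}=0,\qquad\sum_kb_k(s+t+k)^mX_{t+k}=0\qquad(t\ge0).\tag{9}$$
It is finitely generated, because $b_d$ is a unit.

Suppose that it is nonzero. By Nakayama's lemma and the Nullstellensatz, (9) then has a nonzero complex solution for some $s\in\mathbb C$ and $a_i\in\mathbb C\setminus\{0\}$. The first recurrence gives $X_t=\sum_rP_r(t)r^t$, with distinct nonzero $r$ and $\deg P_r<d$. The second says that $(s+t)^mX_t$ has the same form. Such representations are unique, and $m\ge d$, so every $P_r$ vanishes. This contradiction shows that the module is zero.

Thus $X_0$ is a finite $\mathcal R$-linear combination of the left sides of (9). In this identity, give $s$ its real value and replace each monomial $a_2^{\gamma_2}\cdots a_d^{\gamma_d}X_t$ by
$$D(t-\gamma_2-\dots-\gamma_d,\ \gamma_2,\dots,\gamma_d).$$
The monomial multiples of the left sides become the mixed differences in the hypothesis. So $D(0)=0$ whenever $B$ contains a certain finite set of cells, and this set does not depend on $s$. Translating the box only changes $s$. Hence $D$ vanishes at all points farther than a fixed distance from the boundary of $B$.

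Choose $\nu$ so that this inner box is large enough for the case $d-1$. Consider a layer of $B$ adjacent to one of its facets. Since $D=0$ on the facet, our two equations reduce to their $(d-1)$-dimensional versions on the layer, with a shifted $s$. By induction, $D=0$ on the layer. Adding layers one at a time fills $B$. ∎

Take $d=m=n-1$ and $B=\{0,\dots,\nu\}^m$. The linear map $D\mapsto\Delta(\ell^mD)$ is injective on the finite-dimensional space $\ker\Delta$. Hence there is $\gamma>0$ such that
$$\max_B|N-\ell^mD|\ge\gamma\max_B|D|\qquad\text{whenever }\Delta N=\Delta D=0.\tag{10}$$

Let $N/D$ be a min system with $K$ rules and convex membership functions, within $\varepsilon$ of $g^*$. Let $r$ be the least positive integer with $r^{m-1}>2^mm\nu K$. Put $q=\nu r$ and $\delta=1/(mq)$, and give each of $x_2,\dots,x_n$ the grid $\{0,\delta,\dots,q\delta\}$.

The cells form $r^m$ blocks, each a scaled copy of $B$. By Lemma 3, fewer than $r^m$ cells are bad for some rule. So one block contains no bad cell. Let $(a_2,\dots,a_n)$ be its lowest vertex.

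We now choose the remaining input to be $x_1=-(a_2+\dots+a_n)\in[-1,0]$. On the block, $\Delta N=\Delta D=0$ and
$$g^*=n^{n-1}x_1+\delta^m\ell^m.$$
Applying (10) to $\delta^{-m}(N-n^{n-1}x_1D)$ and $D$ gives
$$\varepsilon\ge\gamma\delta^m\ge cK^{-m/(m-1)}.$$
This is the lower bound.

For product inference, take unit-width Gaussians with centers $ra/2$, where $a$ runs over a finite set $\mathcal A\subset\mathbb R^n$ and now $r\to0$. After the common factor $e^{-|x|^2}$ is cancelled, the denominator tends uniformly to $|\mathcal A|$. The numerator is an arbitrary linear combination of the functions $e^{ra\cdot x}$. The combination
$$n^{n-1}\,\frac{e^{rx_1}-1}{r}+\Big(\frac{e^{r(x_1+\dots+x_n)}-1}{r}\Big)^{n-1}$$
uses $n+1$ exponentials and tends to $g^*$. Hence $K_{\rm prod}(g^*,\varepsilon)\le n+1$. Q.E.D.

Taking $\mathcal A=\{0,\dots,d\}^n$ gives, in the same way, every polynomial of degree at most $d$. Jackson's theorem then yields the bound $K_{\rm prod}(g,\varepsilon)=O(\varepsilon^{-\eta})$ quoted in Section 2.

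### Theorem 3

Fix $x_5,\dots,x_n$, and take a small four-dimensional cube on which (1) holds uniformly. Divide it into $q^4$ cells of side $\delta\asymp1/q$.

For a min system, discard a cell if, for some rule $j$ and some $i<i'\le4$, its projection to the $(i,i')$-plane is bad for $(\mu_{j,i},\mu_{j,i'})$. By Lemma 3, this discards $O(Kq^3)$ cells. For a Mamdani system, use all pairs $(\mu_{j,i},\mu_{j',i'})$, which discards $O(K^2q^3)$ cells. Some cell survives if $q$ is a large constant multiple of $K$, or of $K^2$, respectively.

On that cell, all two-dimensional mixed differences of the numerator $N$ and denominator $D$ vanish. For a min system this follows from (8). For a Mamdani system,
$$D=\int_0^1\!\int_{\{\mu_C>t\}}du\,dt,\qquad N=\int_0^1\!\int_{\{\mu_C>t\}}u\,du\,dt.$$
The set $\{\mu_C>t\}$ depends on $x$ only through the indicators $1_{\mu_{j,i}(x_i)>t}$. For each $t$, at most one variable changes any of them on the vertices of the surviving cell. So the mixed differences vanish in this case too.

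Thus $N$ and $D$ are affine on the vertices. Let $x^0$ be a vertex where $D$ is largest, and normalize so that $D(x^0)=1$. Reflections of the axes preserve (1), so we may write the vertices as $x^0+\delta k$ with $k\in\{0,1\}^4$. Then $D=1+\sum d_ik_i$ with $|d_i|\le1$.

Let $G_i=\delta g_i+O(\delta^2)$ and $G_{ij}=\delta^2g_{ij}+O(\delta^3)$ be the first and mixed differences of $g$ at $x^0$. Since $|N-gD|\le\varepsilon$ on the vertices, for $i\ne j$ we have
$$\big|G_{ij}(1+d_i+d_j)+d_iG_j+d_jG_i\big|\le4\varepsilon.$$

Suppose that $\varepsilon\le\delta^2$, and put $y_i=d_i/G_i$. Dividing by $G_iG_j$ shows that every sum $y_i+y_j$ is bounded. Hence every $y_i$ is bounded, and $d_i=O(\delta)$. The same inequality now gives
$$\frac{g_{ij}}{g_ig_j}+y_i+y_j=O(\delta+\varepsilon/\delta^2).$$
Add the relations for the pairs $(1,2)$ and $(3,4)$, and subtract those for $(1,3)$ and $(2,4)$. The $y_i$ cancel, so (1) implies $\delta+\varepsilon/\delta^2\ge c$.

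If the constant in the choice of $q$ is large enough, we conclude in all cases that $\varepsilon\ge c'\delta^2$. This means $\varepsilon\ge c''K^{-2}$ for min systems and $\varepsilon\ge c''K^{-4}$ for Mamdani systems. Q.E.D.

## 4. CONCLUSION

The number of rules separates methodologies that universality does not. With product inference, a smooth control needs fewer Gaussian rules than any power of $1/\varepsilon$. With min inference and $n\ge3$ inputs, the worst-case exponent over smooth controls with a nonvanishing partial derivative is exactly $(n-2)/(n-1)$. On that class, Gaussians are as good in exponent as any convex membership functions.

For unrestricted smooth controls, we have only placed the worst-case exponent between $(n-2)/(n-1)$ and $(n-1)/n$. We have not determined the exponent for two inputs or for Mamdani systems. Our constructions, for min and product alike, use very large consequents, and bounding the consequents may raise the number of rules. The lower bounds hold with or without such a restriction.
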